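\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Optimal compression of independent systematic uncertainties}\\[10mm]
{\bf Abstract}
\end{center}

We consider $N$ counting channels whose logarithmic yields receive additive contributions from independent sources of systematic uncertainty. The number and magnitudes of the sources are arbitrary. Each source is assumed to have exponential tails and a smooth component, and to act along a bounded number of directions, all with uniform constants. We prove that the total effect is within $\eps$, in total variation, of a Gaussian plus $O(N^{3/2}/\eps)$ of the original sources, suitably rescaled. For symmetric effects $O(N^{4/3}/\eps^{2/3})$ sources suffice. The bound carries over to the marginal likelihood for any amount of data. For fixed small $\eps$, and yields that are a sufficiently large power of $N$, we find that \textit{i}) both powers of $N$ are optimal, and \textit{ii}) reporting systematic effects of bounded variance, built from a finite list of source types, takes $N^{5/2}$ bits in the worst case if one type is skewed, and $N^{7/3}$ bits for flat priors with linear response, up to a logarithmic factor.

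\section{Introduction}

An LHC likelihood can contain thousands of nuisance parameters, which makes it costly to integrate and awkward to publish. Fichet \cite{Fichet} addressed both problems with the central limit theorem (CLT). When $p$ small independent sources act on $N$ channels, he replaces their combined effect by an $N$-dimensional Gaussian, and proposes to report $(2N+1)p$ numbers describing the sources. Large sources are to be integrated exactly. The simplified likelihood of Ref.~\cite{SL} builds on this and reports $O(N^2)$ numbers: the means, the covariance matrix and one third moment per channel. Other approaches keep all nuisance parameters but linearise their effects \cite{Berger}, or prune those judged unimportant \cite{Xia}.

The CLT argument concerns fixed $N$ and $p\to\infty$. It leaves open the two questions that motivate it. How many sources must be treated individually to reproduce a likelihood with $N$ channels? How much information must be published?

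We answer both questions, in the worst case, for regular sources with factorised effects (Sec.~\ref{se:param}). No source is assumed small and the answers do not depend on $p$. At a fixed small accuracy they are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & sources to keep & bits to report\\
\hline
skewed effects & $N^{3/2}$ & $N^{5/2}$\\
symmetric effects, non-zero fourth cumulant & $N^{4/3}$ & $N^{7/3}$\\
\hline
\end{tabular}
\end{center}
The first column is sharp up to constants. The second is sharp up to a logarithm, for finitely many source types and bounded combined uncertainties. In both columns sharpness refers to yields that are a sufficiently large power of $N$. Rescaling the retained sources is essential: if each source is either kept unchanged or merged into the Gaussian, one can be forced to keep of order $N^2$ and $N^{3/2}$ sources respectively.

The closest mathematical result we know is due to Daskalakis, Kamath and Tzamos \cite{DKT}. They show that a sum of independent random basis vectors of $\mathbb R^N$ is $\eps$-close to a discretised Gaussian plus a number of summands bounded by a high power of $N/\eps$. Covers of that class are studied in \cite{DDKT}. For continuous sources, high-dimensional CLTs such as \cite{BG} give conditions under which the Gaussian alone suffices. We are not aware of an earlier approximation of size independent of $p$ for the class considered here, nor of the exponents above.

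Our construction combines leverage-score sampling \cite{SS}, Maurey's empirical method \cite{Pisier}, and a reweighting lemma of Cohen et al.\ \cite{Cohen}. These tools approximate matrices and tensors. The work lies in approximating the whole distribution, which may be singular and far from Gaussian, without any further loss in the dimension.

The compression theorem is proved in Sec.~\ref{se:upper} and the lower bounds in Sec.~\ref{se:lower}. An example showing the need for rescaling is given in Sec.~\ref{se:example}. The standard inequalities we use, labelled (F1)--(F5), are stated in App.~\ref{app}.

\section{Compressing an arbitrary number of uncertainties}
\label{se:upper}

Let $\hat n_I$, $I=1,\dots,N$, be the observed counts, and let $n_{0,I}(\theta)$ be the nominal yields, which depend on parameters of interest $\theta$. The systematic effects form a random vector $X\in\mathbb R^N$ whose law does not depend on $\theta$. The marginal likelihood is
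\be
\tilde L_X(\hat n|\theta)=\E\prod_{I=1}^N {\rm Pois}\big(\hat n_I\,\big|\,n_{0,I}(\theta)e^{X_I}\big)\,.
\label{eq:L}
\ee
We write $\kappa_k$ for the $k$-th cumulant tensor, $\|\cdot\|$ for the Euclidean norm of the entries of a tensor, $\id$ for the identity matrix, and $\preceq$ for the order on symmetric matrices. The total variation distance is $\TV(X,Y)=\frac12\sup_g|\E g(X)-\E g(Y)|$, where $g$ runs over \textit{test functions}, i.e.\ smooth compactly supported functions with $|g|\le1$.

\subsection{Parametrisation}
\label{se:param}

A \textit{model} is a random vector
\be
X=G+\sum_{i=1}^p X_i\,,\qquad X_i=A_i\xi_i\,,\qquad \xi_i=\phi_i(\delta_i)\in\mathbb R^{d_i}\,.
\label{eq:model}
\ee
The $\delta_i$ are independent real nuisance parameters and the $A_i$ are arbitrary $N\times d_i$ matrices. The vector $G$ is an independent centred Gaussian with covariance $\Gamma$, possibly zero. We set $\Sigma_i=A_iA_i^t$ and discard sources with $A_i=0$. Fix an integer $B\ge2$. The model is \textit{admissible} if every source satisfies the following conditions.
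\begin{itemize}
\item[(A1)] $d_i\le B$, $\E\xi_i=0$, $\Cov\xi_i=\id$ and $\E e^{|\xi_i|/B}\le B$.
\item[(A2)] There is a Borel set $J_i\subset\mathbb R$ with $\int_{J_i}\phi_i'\phi_i'^{\,t}\,dx\succeq\id/B$. On the $1/B$-neighbourhood of $J_i$, the prior of $\delta_i$ is at least $1/B$ times Lebesgue measure, and $\phi_i$ is smooth with $|\phi_i'|,|\phi_i''|\le B$.
\end{itemize}
These conditions restrict the shapes of the sources and say nothing about their magnitudes. For normal or flat priors they hold, with an absolute $B$, when $\phi(\delta)$ is the standardised version of $\delta$, of $(\delta,\delta^2)$, or of $(\delta,|\delta|)$. The second choice gives arbitrary first and diagonal second derivatives in every channel, which is the information reported in \cite{Fichet}. The third gives arbitrary up and down variations. Means are absorbed in $n_0$. Cross terms $\delta_i\delta_j$ in the exponent are not included.

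A source, or a model, has \textit{order} $m\ge3$ if $\kappa_k(\xi_i)=0$ for $3\le k<m$. Every model has order $3$. Symmetric priors with linear response give order $4$. Define
\be
K_m(N,\eps)=\left(\frac{N^m}{\eps^2}\right)^{1/(m-1)},\qquad\text{so that}\quad K_3=\frac{N^{3/2}}{\eps}\,,\quad K_4=\frac{N^{4/3}}{\eps^{2/3}}\,.
\ee
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $B$ and $m$, which may change from line to line.

\begin{theorem}
\label{th:main}
Let $X$ be an admissible model of order $m$, with any $N$ and $p$, and let $0<\eps\le1/2$. There are weights $w_i\ge0$, at most $CK_m(N,\eps)$ of them non-zero, and an independent centred Gaussian $G'$, such that
\be
Y=G'+\sum_i w_iX_i\qquad\text{satisfies}\qquad \TV(X,Y)\le\eps\,,\quad \Cov Y\preceq2\Cov X\,.
\ee
\end{theorem}

The proof takes the next three subsections. It is enough to obtain an error $C\eps$ for $\eps\le c$. Set
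\be
\tau=(\eps^2/N)^{1/(m-1)}\,,\qquad \alpha=\tau\log(1/\tau)\,,
\ee
so that $N/\tau=K_m$ and $\sqrt N\tau^{(m-1)/2}=\eps$. Then $\tau$ is small, and $N$ and $1/\eps$ are at most $\tau^{-(m-1)}$. Quantities of the form $\tau^{-C}\exp(-c\tau^{-1/4})$ are therefore smaller than $\eps$. This applies in particular to $CNe^{-c/\alpha}$.

\subsection{Smoothing by the sources}

A collection of sources of which none dominates smooths test functions, with constants that do not depend on the dimension. Splitting off a smooth part of each prior and integrating by parts is a known technique, see e.g.\ \cite{BC}. The weights $\nu_i$ below allow a large source to take part at a reduced scale.

\begin{lemma}
\label{le:smooth}
Let $X$ be admissible, let $\nu_i\in[0,1]$, and put $M=\Gamma+\sum_i\nu_i\Sigma_i$. Suppose that $\nu_i\Sigma_i\preceq aM$ for all $i$. There is a random vector $W$ with $\TV(X,W)\le CNe^{-c/a}$ such that, for every test function $g$, the function $f(y)=\E g(W+M^{1/2}y)$ satisfies
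\be
\|\nabla^kf(y)\|\le C\qquad\text{for all $y$ and } 0\le k\le2m\,.
\ee
\end{lemma}

\begin{proof}
The Gaussian and the sources with $\nu_i>0$ take values in the range of $M$. We condition on the other sources, work in this range, and change coordinates so that $M=\id$. With $\bar A_i=\sqrt{\nu_i}A_i$ we have $\sum_i\bar A_i\bar A_i^t\preceq\id$.

\textit{Splitting the priors.} Let $c_0=1/(4mB^2)$, $h=\sqrt{c_0}/(2B)$ and $h_i=h\sqrt{\nu_i}$. Let $x_i$ be uniform on $J_i$, and let $u_i$ have density $e^{-\psi(u)}\propto(1-u^2)^4$ on $(-1,1)$, all independently. The density of $x_i+h_iu_i$ is at most $1/|J_i|$ and is supported in the neighbourhood appearing in (A2). We may therefore generate $\delta_i$ as follows. With probability $|J_i|/B$, set $\delta_i=x_i+h_iu_i$ and give the source one of $2m$ colours at random. Otherwise draw $\delta_i$ from the remaining part of its prior.

For each colour consider the matrix
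\be
\Gamma_0+\sum_{i\text{ of that colour}}\bar A_i\phi_i'(x_i)\phi_i'(x_i)^t\bar A_i^t\,,\qquad \Gamma_0=\frac{\Gamma}{2m}\,.
\ee
By (A2) its mean is at least $2c_0\id$, and each random term is at most $B^2a\id$. By (F1), all $2m$ matrices are at least $c_0\id$ except with probability $CNe^{-c/a}$. Let $W$ be $X$ conditioned on this good event.

Now fix the colours, the $x_i$ and the uncoloured sources. Up to a constant, $W$ is a sum of $2m$ independent vectors, one for each colour, of the form
\be
V=\Gamma_0^{1/2}z+\sum_iA_i\phi_i(x_i+h_iu_i)\,,
\ee
with $z$ standard normal.

\textit{One derivative.} Put $v_i=\partial V/\partial u_i$, $v_i'=\partial v_i/\partial u_i$ and $R(u)=\Gamma_0+\sum_iv_iv_i^t$. For every unit vector $e$,
\be
|v_i\cdot e|\le Bh\,|\bar A_i^te|\,,\qquad |v_i'\cdot e|\le Bh^2|\bar A_i^te|\,.
\ee
Hence $\sum v_iv_i^t\preceq\id$ and $\sum v_i'v_i'^{\,t}\preceq\id$. Since $R(0)\succeq h^2c_0\id$, the triangle inequality gives
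\[
(e^tR(u)e)^{1/2}\ge h\sqrt{c_0}-Bh^2=h\sqrt{c_0}/2\,.
\]
Thus $R(u)^{-1}\preceq C\id$ for all $u$.

Let $b=R^{-1}e$, $F_0=\Gamma_0^{1/2}b$ and $F_i=v_i\cdot b$. Then $e=\Gamma_0^{1/2}F_0+\sum_iF_iv_i$. Integration by parts in $z$ and $u$ gives
\be
\E[e\cdot\nabla g(V+y)]=\E[g(V+y)\,S\cdot e]\,,\qquad
S\cdot e=F_0\cdot z+\sum_i\big(\psi'(u_i)F_i-\partial_iF_i\big)\,,
\label{eq:ibp}
\ee
which defines a random vector $S$. A further integration by parts, as in \cite{BBN}, gives
\be
\E(S\cdot e)^2=\E|F_0|^2+\sum_i\E[\psi''(u_i)F_i^2]+\sum_{i,j}\E[\partial_jF_i\,\partial_iF_j]\,.
\label{eq:score}
\ee
Boundary terms vanish because $e^{-\psi}$ and $\psi'e^{-\psi}$ vanish at $\pm1$.

The first term of Eq.~\eqref{eq:score} is at most $C$. For the third, note that
\[
\partial_jF_i=\delta_{ij}\,v_i'\cdot b-v_i^tR^{-1}(v_j'v_j^t+v_jv_j'^{\,t})\,b\,.
\]
Summing squares over $i$ gives at most $C(v_j\cdot b)^2+C(v_j'\cdot b)^2$, and the sum of this over $j$ is at most $C$.

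For the second term, let $\tilde R,\tilde b$ be obtained by replacing $u_i$ with an independent copy. Then $\tilde R-R=\bar A_iH\bar A_i^t$ with $\|H\|\le C$. The identity $b=\tilde b+R^{-1}(\tilde R-R)\tilde b$ shows that $|F_i|\le|\bar A_i^tb|\le C|\bar A_i^t\tilde b|$. The vector $\tilde b$ is independent of $u_i$ and has the law of $b$. Also $\psi''\ge0$ and $\E\psi''(u_i)<\infty$. The second term is thus at most $C\sum_i\E|\bar A_i^tb|^2\le C$. We conclude that $\E SS^t\preceq C\id$.

\textit{Higher derivatives.} Apply Eq.~\eqref{eq:ibp} to $k$ different colours. Their vectors $S_1,\dots,S_k$ are independent, so for every tensor $T$ of order $k$,
\[
|\E\langle T,\nabla^kg(W+y)\rangle|\le\big(\E\langle T,S_1\otimes\cdots\otimes S_k\rangle^2\big)^{1/2}\le C\|T\|\,.
\]
Averaging over the variables held fixed completes the proof.
\end{proof}

\subsection{Error combination}

We next compress a model in which all sources are small. A random subset of the sources is retained and inflated, so that the $m$-th cumulant is right on average. Since $m>2$, this loses variance, and the loss can be made up by a Gaussian.

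\begin{lemma}
\label{le:sample}
Let $V$ be an admissible model of order $m$ in dimension at most $N$, with $\Cov V=\id$ and $\ell_i:=\tr\Sigma_i\le4\alpha$ for all $i$. There is a model $V'=G'+\sum_iw_iX_i$ with $\Cov V'=\id$, at most $4N/\tau$ non-zero weights $w_i\geq 0$, and $w_i^2\ell_i\le4\alpha$, such that
\be
|\E f(V)-\E f(V')|\le C\eps
\ee
for every smooth $f$ with $\|\nabla^kf\|\le1$ for $0\le k\le2m$.
\end{lemma}

\begin{proof}
\textit{Two preliminary estimates.} For $2\le k\le2m$, (A1) gives
\[
|\langle\kappa_k(X_i),\kappa_k(X_j)\rangle|\le C\|A_i^tA_j\|^k\le C(\ell_i\ell_j)^{(k-2)/2}\tr(\Sigma_i\Sigma_j)\,.
\]
Expanding the square, we obtain for all real $x_i$
\be
\Big\|\sum_ix_i\kappa_k(X_i)\Big\|\le C\Big\|\sum_i|x_i|\,\ell_i^{(k-2)/2}\Sigma_i\Big\|\,.
\label{eq:tensor}
\ee
We also need the cumulant expansion, cf.\ \cite{Barbour}. For $U$ a multiple of some $X_i$,
\be
\E[U\cdot\nabla f(y+U)]=\sum_{k=2}^{2m-1}\frac{\langle\kappa_k(U),\E\nabla^kf(y+U)\rangle}{(k-1)!}+O(\E|U|^{2m})\,,
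\label{eq:cum}
\ee
with a constant depending only on $m$. For polynomials of degree below $2m$ this holds with no remainder, by expanding $z\cdot\nabla\mathcal M=\mathcal M\,z\cdot\nabla\log\mathcal M$ in powers of $z$, where $\mathcal M(z)=\E e^{z\cdot U}$. In general, subtract from $f$ its Taylor polynomial of degree $2m-1$ at $y$. The $k$-th derivative of the difference has norm at most $|U|^{2m-k}$ at $y+U$. Since $\|\kappa_k(U)\|\le C\E|U|^k$, H\"older's inequality gives Eq.~\eqref{eq:cum}.

\textit{Sampling.} Let $q_i=\min\{1,(\ell_i/\tau)^{m/2}\}$. Independently for each $i$, set $\omega_i=1/q_i$ with probability $q_i$, and $\omega_i=0$ otherwise. Define
\be
s_i(t)=(1-t+t\omega_i)^{1/m}\quad(0\le t\le1)\,,\qquad \eta=\tau^{3/4}\,.
\ee
Call a source \textit{light} if $\ell_i<\tau$. Light sources satisfy $s_i(t)^2\ell_i\le\tau$, and the others have $s_i\equiv1$. We claim that some outcome satisfies
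\begin{align}
\#\{i:\omega_i\ne0\}&\le4N/\tau\,,\label{eq:i}\\
\Big\|\sum_i(\omega_i-1)\kappa_m(X_i)\Big\|&\le C\eps\,,\label{eq:ii}\\
\sum_i\big(s_i(t)^2-1\big)\Sigma_i&\preceq\eta\id\qquad\text{for all }t\in[0,1]\,.\label{eq:iii}
\end{align}
We have $\sum\ell_i\le N$ and $q_i\le\ell_i/\tau$, so Eq.~\eqref{eq:i} fails with probability at most $1/4$. The same holds for Eq.~\eqref{eq:ii}, because the mean square of its left side is at most
\[
C\sum_{i\text{ light}}\frac{\ell_i^m}{q_i}=C\sum_{i\text{ light}}(\ell_i\tau)^{m/2}\le CN\tau^{m-1}=C\eps^2\,.
\]

For Eq.~\eqref{eq:iii}, let $i$ be light and let $\rho\in[0,\ell_i]$ be an eigenvalue of $\Sigma_i$. The function $u\mapsto\exp(\rho u^{2/m}/2\tau)$ is concave on $[0,1/q_i]$. Indeed, its second derivative is a non-negative multiple of
\[
\frac2m\,\frac{\rho u^{2/m}}{2\tau}+\frac2m-1\le\frac3m-1\le0\,.
\]
Since $\E s_i(t)^m=1$, Jensen's inequality gives $\E\exp[(s_i(t)^2-1)\Sigma_i/2\tau]\preceq\id$. By (F2), at a fixed $t$ the left side of Eq.~\eqref{eq:iii} is at most $\eta\id/2$ except with probability $N\exp(-\tau^{-1/4}/4)$. With probability at least $3/4$ this holds on a whole grid of mesh $(\eta/10N)^{m/2}$, which has at most $\tau^{-C}$ points. When Eq.~\eqref{eq:i} holds,
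\[
\sum_i|s_i(t)^2-s_i(t')^2|\,\ell_i\le|t-t'|^{2/m}\sum_{i\text{ light}}(1+\omega_i^{2/m})\ell_i\le5N|t-t'|^{2/m}\,,
\]
so moving off the grid costs at most $\eta/2$. This proves the claim, and we fix such an outcome.

\textit{Interpolation.} Let $\gamma=(1+\eta)^{-1/2}$. We move the weights in two stages, each parametrised by $t\in[0,1]$. In the first, $w_i(t)=1-t+t\gamma$. In the second, $w_i(t)=\gamma s_i(t)$. The matrix $\Gamma_t=\id-\sum_iw_i(t)^2\Sigma_i$ is positive semidefinite throughout, by $\sum\Sigma_i\preceq\id$ and Eq.~\eqref{eq:iii}. Let $V_t=G_t+\sum_iw_i(t)X_i$, where $G_t$ is an independent centred Gaussian with covariance $\Gamma_t$. This path starts at $V$. Its endpoint $V'$ has the required covariance and number of sources, and $w_i^2\ell_i\le\max\{\ell_i,\tau\}\le4\alpha$.

For $t<1$ the weights are smooth and positive. Differentiate $\E f(V_t)$ and apply Eq.~\eqref{eq:cum} to each $w_i(t)X_i$, conditionally on the rest. The terms with $k=2$ cancel the Gaussian contribution $\frac12\langle\dot\Gamma_t,\E\nabla^2f(V_t)\rangle$, and those with $3\le k<m$ vanish. Therefore
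\be
\Big|\frac{d}{dt}\E f(V_t)\Big|\le\sum_{k=m}^{2m-1}\Big\|\sum_i\frac{dw_i^k}{dt}\kappa_k(X_i)\Big\|+C\sum_i\Big|\frac{dw_i^{2m}}{dt}\Big|\ell_i^m\,.
\label{eq:path}
\ee
In the first stage the derivatives of the weights are $O(\eta)$. By Eq.~\eqref{eq:tensor} the right side is at most
\[
C\eta\big(\sqrt N\alpha^{(m-2)/2}+N\alpha^{m-1}\big)\le C\eps\,\tau^{1/4}\log^{m}(1/\tau)\le C\eps\,.
\]
In the second stage $ds_i^k/dt=(k/m)s_i^{k-m}(\omega_i-1)$. The term $k=m$ is at most $C\eps$ by Eq.~\eqref{eq:ii}. For $m<k\le2m$ only light sources contribute, and they satisfy
\[
\Big|\frac{dw_i^k}{dt}\Big|\,\ell_i^{(k-2)/2}\le2\tau^{(k-m)/2}|\omega_i-1|\,\ell_i^{(m-2)/2}\le2\tau^{(k-2)/2}(1+\omega_i^{2/m})\,.
\]
By Eq.~\eqref{eq:iii} at $t=1$, we have $\sum_i(1+\omega_i^{2/m})\Sigma_i\preceq3\id$. Eq.~\eqref{eq:tensor} then bounds each term with $m<k<2m$ by $C\sqrt N\tau^{(k-2)/2}\le C\eps$. The last sum in Eq.~\eqref{eq:path} is at most $CN\tau^{m-1}=C\eps^2$. Integrating over both stages proves the lemma.
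\end{proof}

\subsection{Sources of arbitrary magnitude}

Setting aside the large sources does not reduce the problem to Lemma~\ref{le:sample}. If the magnitudes decay geometrically, a new dominant source appears whenever one is removed. We stop this process by adding a small Gaussian that the sources already hide. Its size is found with the following form of the reweighting lemma of \cite[Lemma 1]{Cohen}. We include a proof because our $\Sigma_i$ need not have rank one.

\begin{lemma}
\label{le:weights}
There are $\nu_i\in[0,1]$, at most $N/\tau$ of them different from $1$, such that $M=\Gamma+\sum_i\nu_i\Sigma_i$ satisfies $\nu_i\Sigma_i\preceq\tau M$ for all $i$.
\end{lemma}

\begin{proof}
Put $\nu_i(H)=\min\{1,\tau/\tr(\Sigma_iH^{-1})\}$. For $\zeta>0$, the map $H\mapsto\zeta\id+\Gamma+\sum_i\nu_i(H)\Sigma_i$ sends the compact convex set $\{\zeta\id\preceq H\preceq\zeta\id+\Cov X\}$ continuously into itself. By Brouwer's theorem it has a fixed point $H$. There $\nu_i\Sigma_i\preceq\tau H$ and $\sum_i\nu_i\tr(\Sigma_iH^{-1})\le N$. Each index with $\nu_i<1$ contributes $\tau$ to this sum, so there are at most $N/\tau$ of them. Now let $\zeta\to0$ along a sequence on which the $\nu_i$ converge and this set of indices is constant.
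\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\nu_i$ and $M$ from Lemma~\ref{le:weights}. If $M=0$, there are at most $N/\tau$ sources and we take $Y=X$. Otherwise, all inverses and determinants below are taken on the range of $M$.

\textit{Adding a Gaussian.} Let $\lambda=\eps/\sqrt N=\tau^{(m-1)/2}$, and let $G_0$ be an independent centred Gaussian with covariance $\lambda M$. For $f$ as in Lemma~\ref{le:smooth} with $a=\tau$, and $z$ standard normal, the heat equation gives
\[
|\E f(\sqrt\lambda z)-f(0)|\le\frac\lambda2\sup|\tr\nabla^2f|\le C\lambda\sqrt N\,.
\]
Thus $\TV(W,W+G_0)\le C\eps$, and hence $\TV(X,X+G_0)\le C\eps$.

\textit{Setting sources aside.} Start from $\mathcal S=\{i:\nu_i=1\}$ and write $M_{\mathcal S}=\lambda M+\Gamma+\sum_{i\in\mathcal S}\Sigma_i$. As long as some $i\in\mathcal S$ has $\tr(\Sigma_iM_{\mathcal S}^{-1})>\alpha$, remove it from $\mathcal S$. Each removal multiplies $\det M_{\mathcal S}$ by
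\[
\det\big(\id-M_{\mathcal S}^{-1/2}\Sigma_iM_{\mathcal S}^{-1/2}\big)\le e^{-\alpha}\,.
\]
At all times $\lambda M\preceq M_{\mathcal S}\preceq(1+\lambda)M$. The number of removals is therefore at most $N\log(1+1/\lambda)/\alpha\le CN/\tau$. The sources outside the final set $\mathcal S$ receive weight $1$.

\textit{Two halves.} Assign each source of $\mathcal S$ to one of two groups by a fair coin, and give each group an independent Gaussian with covariance $(\lambda M+\Gamma)/2$. In law,
\[
X+G_0=\sum_{i\notin\mathcal S}X_i+V_1+V_2\,,
\]
with independent terms. Since $\Sigma_i\preceq\alpha M_{\mathcal S}$ on $\mathcal S$, (F1) provides an assignment for which
\be
M_{\mathcal S}/4\preceq\Cov V_j\preceq M_{\mathcal S}\,,\qquad j=1,2\,.
\label{eq:halves}
\ee
Once its covariance is normalised to $\id$, each $V_j$ satisfies the assumptions of Lemma~\ref{le:sample}. Let $V_1',V_2'$ be the resulting models, in the original coordinates.

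Each half now smooths the replacement of the other. Apply Lemma~\ref{le:smooth} to $V_2$, with all $\nu_i=1$ and $a=4\alpha$, to obtain $W_2$. By Eq.~\eqref{eq:halves}, the function $y\mapsto\E g(W_2+(\Cov V_1)^{1/2}y)$ has derivatives of norm at most $C$ up to order $2m$. Lemma~\ref{le:sample} gives $\TV(V_1+W_2,V_1'+W_2)\le C\eps$, and so
\[
\TV(V_1+V_2,V_1'+V_2)\le C\eps\,.
\]
The model $V_1'$ has the same covariance as $V_1$, and it too satisfies Lemma~\ref{le:smooth} with $a=4\alpha$. The same argument gives $\TV(V_1'+V_2,V_1'+V_2')\le C\eps$.

Hence $Y=\sum_{i\notin\mathcal S}X_i+V_1'+V_2'$ is within $C\eps$ of $X$. It has at most $CN/\tau$ sources, and $\Cov Y=\Cov X+\lambda M\preceq2\Cov X$.
\end{proof}

\subsection{Practical considerations}

Total variation cannot increase when the same random mechanism is applied to $X$ and to $Y$. One compressed model therefore satisfies
\be
\frac12\sum_{\hat n}\big|\tilde L_X(\hat n|\theta)-\tilde L_Y(\hat n|\theta)\big|\le\eps
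\ee
for every $\theta$ and every luminosity. The size and power of any given test, and the coverage of any given interval, change by at most $\eps$. The same holds when yields are sums over signal and background processes, if $N$ counts the pairs of a channel and a process.

To measure the cost of publication, let $d_\Lambda(X,Y)$ be the largest total variation distance between the two laws of the counts, over all $n_0\in[0,\Lambda]^N$. An \textit{$(\eps,\Lambda)$-report} for a class of models assigns to each model a bit string of a fixed length. From this string and any $n_0\in[0,\Lambda]^N$, a fixed rule must produce the law of the counts to within $\eps$ in total variation.

\begin{corollary}
\label{co:bits}
Fix a finite list of admissible sources of order $m$. Let $\eps\le1/2$ and $\Lambda\ge1$. The models built from copies of these sources, with ${\rm Var}\,X_I\le1$ for all $I$, have an $(\eps,\Lambda)$-report of length at most
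\be
C\,N K_m(N,\eps)\log(N\Lambda/\eps)\,,
\ee
where $C$ also depends on the list.
\end{corollary}

\begin{proof}
By (A1), $\E e^{x\cdot\xi_i}\le e^{C|x|^2}$ for $|x|\le c$. Any model $Y$ with ${\rm Var}\,Y_I\le2$ for all $I$ therefore satisfies
\be
\Pr\big(\max_I|Y_I|>C\log(N/\eps)\big)\le\eps/8\,.
\label{eq:tail}
\ee
Take $Y$ from Theorem~\ref{th:main} with accuracy $\eps/2$. Report the type of each retained source, together with the entries of the retained $w_iA_i$ and of $(\Cov G')^{1/2}$, rounded to multiples of $\zeta$. There are at most $CNK_m$ entries, all in $[-2,2]$.

The rounded model $Y'$, built from the same random variables, has $\E|Y-Y'|^2\le CNK_m\zeta^2$. Choose $\zeta=(\eps/N)^C/\Lambda$. By Markov's inequality and Eq.~\eqref{eq:tail}, we have $\Lambda\sum_I|e^{Y_I}-e^{Y_I'}|\le\eps/4$ except with probability $\eps/4$. Two Poisson laws differ in total variation by at most the difference of their means, so $d_\Lambda(Y,Y')\le\eps/2$.
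\end{proof}

\section{Lower bounds for Poisson likelihoods}
\label{se:lower}

Fix $\Delta\in(0,1]$ and one admissible source $\xi$ of order $m$ with $\kappa_m(\xi)\ne0$. Examples are a normal prior with quadratic response for $m=3$, and a flat prior with linear response for $m=4$. From now on constants may also depend on $\xi$ and $\Delta$. Put
\be
\bar\eps=\eps\log^{2m}(1/\eps)\,,\qquad K_*=\min\{K_m(N,\bar\eps),\,N^{m-1}\}\,.
\ee

\begin{theorem}
\label{th:lower}
Let $N\ge C$, $\eps\le c$ and $\Lambda\ge(N/\eps)^C$. There is a finite family $\mathcal F$ of models, built from a Gaussian and copies of $\xi$, all with covariance $\Delta^2\id$, with the following properties.
\begin{itemize}
\item[i)] Some $X\in\mathcal F$ has $d_\Lambda(X,Y)>\eps$ for every model $Y$ that satisfies {\rm(A1)} and has at most $cK_*$ sources. The priors, response matrices and Gaussian term of $Y$ are otherwise arbitrary, and a constant vector may be added to it.
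\item[ii)] Every $(\eps,\Lambda)$-report for $\mathcal F$ has length at least $cNK_*$.
\end{itemize}
\end{theorem}

At fixed $\eps$ this matches Theorem~\ref{th:main} up to a constant, and Corollary~\ref{co:bits} up to its logarithm. The dependence on $\eps$ also matches, up to a power of $\log(1/\eps)$, when $\bar\eps\ge N^{-1/2}$ for $m=3$ and when $\bar\eps\ge N^{-5/2}$ for $m=4$.

\subsection{The counts determine the cumulants}

\begin{lemma}
\label{le:cumulants}
Let $X$ and $Y$ be models satisfying {\rm(A1)}, with $\Cov X=\id$ and with a constant vector possibly added to $Y$. Let $\eps\le c$ and $\Lambda\ge(N/\eps)^C$. If $d_\Lambda(\Delta X,\Delta Y)\le2\eps$, then
\be
\|\kappa_k(X)-\kappa_k(Y)\|\le C\bar\eps\,,\qquad 1\le k\le m\,.
\ee
\end{lemma}

\begin{proof}
\textit{A coupling.} Take all $n_{0,I}=\Lambda$, and couple the two experiments so that their counts agree except with probability $2\eps$. A Poisson variable $\hat n$ with mean $n$ has $\E(\sqrt{\hat n}-\sqrt n)^2\le\E(\hat n-n)^2/n=1$. By Markov's inequality in each experiment, except with total probability $4\eps$,
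\[
\sum_I\big(e^{\Delta X_I/2}-e^{\Delta Y_I/2}\big)^2\le\frac{4N}{\eps\Lambda}\,.
\]
By Eq.~\eqref{eq:tail}, all $e^{\Delta X_I/2}$ exceed a fixed power of $\eps/N$ except with probability $\eps$. For $\Lambda$ as assumed, the event $\Omega=\{|X-Y|\le\eps\}$ thus has probability at least $1-5\eps$.

This bounds the covariance of $Y$. Let $e$ be a unit vector with $s^2={\rm Var}(e\cdot Y)>4$, and let $Y'$ be an independent copy of $Y$. By (A1), $\E(e\cdot(Y-Y'))^4\le Cs^4$. The Paley--Zygmund inequality, the coupling and Chebyshev's inequality give
\[
c\le\Pr\big(|e\cdot(Y-Y')|\ge s\big)\le10\eps+2/(s-2)^2\,.
\]
Hence $\Cov Y\preceq C\id$ for small $\eps$.

\textit{Appell polynomials.} For $Z=X$ or $Y$ and a symmetric tensor $T$ of order $k$, define
\[
P_T^Z(x)=\Big\langle T,\nabla_z^k\,\frac{e^{z\cdot x}}{\E e^{z\cdot Z}}\Big|_{z=0}\Big\rangle\,.
\]
For $1\le k\le m$ we have $\E P^Z_T(Z)=0$, and we claim that for $q\ge2$,
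\be
\|P_T^Z(Z)\|_{L^q}\le Cq^{2k}\|T\|\,.
\label{eq:hyper}
\ee
Count the Gaussian as $N$ scalar sources, and write $Z-\E Z=A\Xi$, where $\Xi$ lists all the sources. Then $P_T^Z(Z)=P^\Xi_{\tilde T}(\Xi)$, where $\tilde T=(A^t)^{\otimes k}T$ and $\|\tilde T\|\le C\|T\|$. The generating function factorises over sources. Each entry of $\tilde T$ therefore multiplies a product of centred polynomials with bounded coefficients, one for each source it involves.

Let $P_{\mathcal A}$ collect the entries that involve exactly the set $\mathcal A$ of sources. There are at most $(kB)^k$ such entries, so (A1) gives $\sum_{\mathcal A}\|P_{\mathcal A}\|_{L^q}^2\le Cq^{2k}\|\tilde T\|^2$. Moreover,
\[
\Big\|\sum_{\mathcal A}P_{\mathcal A}\Big\|_{L^q}^2\le\sum_{\mathcal A}(q-1)^{|\mathcal A|}\|P_{\mathcal A}\|_{L^q}^2\,.
\]
This follows by induction on the number of sources. Use (F3) to separate the terms containing the last source, apply the induction hypothesis to them conditionally on that source, and use the triangle inequality in $L^{q/2}$. Eq.~\eqref{eq:hyper} follows.

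\textit{Induction on $k$.} Let $D_j=\kappa_j(Y)-\kappa_j(X)$, and let $\Theta_j$ be the $j$-th derivative of $\E e^{z\cdot Y}/\E e^{z\cdot X}$ at $z=0$. Then $\Theta_j-D_j$ is a sum of symmetrised products of two or more $D$'s of lower order. Assume $\|D_j\|\le C\bar\eps$ for $j<k$. Then $\|\Theta_j\|\le C$ for $j<k$, and it suffices to prove $\|\Theta_k\|\le C\bar\eps$.

Let $T$ be symmetric of order $k$ with $\|T\|=1$. Put $P=P_T^X$ and $\mu=\langle T,\Theta_k\rangle$. By Leibniz's rule,
\[
P=\mu+\sum_{j=0}^{k-1}\binom kj P^Y_{T\cdot\Theta_j}\,,
\]
where the contraction $T\cdot\Theta_j$ has norm at most $C$. By Eq.~\eqref{eq:hyper}, the variable $H=P(Y)-\mu-P(X)$ is centred and has $\|H\|_{L^q}\le Cq^{2m}$. With $q=\log(1/\eps)$, H\"older's inequality gives
\[
|\E[H;\Omega]|=|\E[H;\Omega^c]|\le Cq^{2m}(5\eps)^{1-1/q}\le C\bar\eps\,.
\]
The entries of $\nabla^jP$ are constant multiples of the Appell polynomials of the slices of $T$. Hence $\E\|\nabla^jP(X)\|^2\le C$, and Taylor's formula gives $\E[|P(Y)-P(X)|;\Omega]\le C\eps$. Together these estimates give $|\mu|\Pr(\Omega)\le C\bar\eps$. Taking the supremum over $T$ completes the induction.
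\end{proof}

\subsection{Storing information in a cumulant}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\textit{The family.} The tensor $\kappa_m(\xi)$ is symmetric and non-zero, so there is a unit vector $e$ for which $\chi=e\cdot\xi$ has $m$-th cumulant $\kappa\ne0$. Let $n=\lfloor N/m\rfloor$ and select $m$ disjoint blocks of $n$ channels. For a small constant $c_1$ to be chosen, set
\be
r=\min\Big\{n^{m-2},\ \big\lfloor(c_1n/\bar\eps^2)^{1/(m-1)}\big\rfloor\Big\}\,,\qquad Q=n^2r\,.
\ee
For $N\ge C$ we have $r\ge1$ and $Q\ge cNK_*$.

Let $\mathcal J\subset(\mathbb Z/n\mathbb Z)^{m-1}$ be a union of $r$ cosets of the diagonal subgroup. It has $nr$ elements, and each value occurs exactly $r$ times in each coordinate. Given a sign matrix $\sigma\in\{\pm1\}^{n\times\mathcal J}$ with columns $\sigma_j$, define block by block
\be
u_j=\big(e_{j_1},\dots,e_{j_{m-1}},\,\sigma_j/\sqrt n\big)\in\mathbb R^N\,,\qquad j=(j_1,\dots,j_{m-1})\in\mathcal J\,.
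\ee
Here the $e_l$ are the basis vectors of a block, and unused channels are set to zero.

The matrix with columns $u_j$ has squared operator norm at most $(m-1)r+\|\sigma\|_{\rm op}^2/n$. By (F5) there is a constant $C_1$, depending only on $m$, such that $\sum_ju_ju_j^t\preceq C_1r\id$ for at least half of the $2^Q$ sign matrices. Call these \textit{good}. For good $\sigma$ define
\be
X^\sigma=G^\sigma+(C_1r)^{-1/2}\sum_{j\in\mathcal J}u_j\chi_j\,,
\ee
where the $\chi_j$ are independent copies of $\chi$ and the Gaussian $G^\sigma$ completes the covariance to $\id$. The family $\mathcal F$ consists of the models $\Delta X^\sigma$.

\textit{Reading the signs.} For $j\in\mathcal J$ and $l\le n$, consider the entry of $\kappa_m(X^\sigma)$ with indices $j_1,\dots,j_{m-1},l$ in the successive blocks. Only source $j$ contributes to it. Its value is $\beta\sigma_{lj}$, where $\beta=\kappa(C_1r)^{-m/2}n^{-1/2}$, and
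\be
\beta^2Q=\kappa^2C_1^{-m}\,n\,r^{1-m}\ge\kappa^2C_1^{-m}\,\bar\eps^2/c_1\,.
\ee
For any model $Y$, let ${\rm sg}(Y)\in\{-1,0,1\}^Q$ list the signs of these $Q$ entries of $\kappa_m(Y)/\beta$. Each position where ${\rm sg}(Y)$ differs from $\sigma$ contributes at least $\beta^2$ to $\|\kappa_m(Y)-\kappa_m(X^\sigma)\|^2$. For $c_1$ small enough, Lemma~\ref{le:cumulants} therefore shows that
\be
d_\Lambda(\Delta X^\sigma,\Delta Y)\le2\eps\quad\Longrightarrow\quad{\rm sg}(Y)\text{ and }\sigma\text{ differ in at most $Q/4$ places.}
\label{eq:signs}
\ee
By Hoeffding's inequality, a fixed pattern is this close to at most $2^Qe^{-Q/8}$ sign matrices.

\textit{Proof of ii).} Two members of $\mathcal F$ with the same report are within $2\eps$ in $d_\Lambda$. Since ${\rm sg}(X^\sigma)=\sigma$, Eq.~\eqref{eq:signs} shows that one string serves at most $2^Qe^{-Q/8}$ members. At least $e^{Q/8}/2$ strings are needed, so their length is at least $cQ$.

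\textit{Proof of i).} If $Y$ has at most $K$ sources, then $\kappa_m(Y)=\sum_{i\le K}A_i^{\otimes m}\kappa_m(\xi_i)$. After padding with zeros, its entries are fixed polynomials of degree $m+1$ in $v=K(NB+B^m)$ real variables, namely the entries of the $A_i$ and of the $\kappa_m(\xi_i)$. Take $K=\lfloor cK_*\rfloor$ with $c$ so small that $v\le Q$ and
\[
\big(8e(m+1)Q/v\big)^v\le e^{Q/16}\,.
\]
By (F4), ${\rm sg}(Y)$ takes at most $e^{Q/16}$ values. By Eq.~\eqref{eq:signs}, such models approximate at most $2^Qe^{-Q/16}<2^{Q-1}$ members of $\mathcal F$. Some member is therefore approximated by none of them.
\end{proof}

These examples lie in the regime of many small uncertainties. The combined magnitude $\Delta$ can be fixed as small as one likes, and each source carries a fraction $O(N^{-1/(m-1)})$ of the variance in any direction. Every single linear combination of the $X_I$ thus obeys the Lyapunov CLT as $N\to\infty$, and all members of $\mathcal F$ have the same Gaussian approximation. What distinguishes them is the joint behaviour of many channels. In particular, $O(N^2)$ numbers given to $O(\log N)$ digits cannot be an accurate report for all of them when $N$ is large.

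\section{An example of pruning without rescaling}
\label{se:example}

A simpler strategy, suggested in \cite{Fichet,SL}, is to treat some sources exactly and combine the rest. Consider its Gaussian version, in which all $w_i\in\{0,1\}$ and the Gaussian term is arbitrary. Give each channel $r$ sources of its own,
\be
X_I=r^{-1/2}\sum_{l=1}^r\chi_{Il}\,,
\ee
with $\chi$ and $\kappa$ as above. Suppose $Y$ drops $k_I$ sources in channel $I$ and keeps at most half of the sources overall. By the Cauchy--Schwarz inequality,
\be
\|\kappa_m(X)-\kappa_m(Y)\|^2=\kappa^2r^{-m}\sum_Ik_I^2\ge\frac{\kappa^2}{4}\,N r^{2-m}\,.
\ee
Take $N$, $\eps$ and $\Lambda$ as in Theorem~\ref{th:lower}, and $r=\lfloor(cN/\bar\eps^2)^{1/(m-2)}\rfloor$ with $c$ small. Lemma~\ref{le:cumulants} then gives $d_\Lambda(\Delta X,\Delta Y)>\eps$, so more than $Nr/2$ sources must be kept.

At fixed accuracy this is of order $N^2$ for skewed sources and $N^{3/2}$ for flat ones. With rescaling, Theorem~\ref{th:main} reduces these numbers to $O(N^{3/2})$ and $O(N^{4/3})$.

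\section{Conclusion}

For admissible sources with factorised effects, the complexity of a marginal likelihood is bounded in terms of the number of channels and the accuracy, however many nuisance parameters it contains. One Gaussian and $O(N^{3/2}/\eps)$ rescaled sources reproduce it for any amount of data. For symmetric effects $O(N^{4/3}/\eps^{2/3})$ sources suffice. These powers of $N$ are optimal. Under the assumptions of Corollary~\ref{co:bits} and Theorem~\ref{th:lower}, at fixed accuracy, listing the compressed model is also the shortest possible report in the worst case, up to a logarithm. For polynomially large yields its size lies strictly between that of a covariance matrix and that of a full third-moment tensor.

The results are scaling laws, and we have not computed numerical constants. They concern marginalisation rather than profiling. A total variation bound gives no relative control of tail probabilities smaller than $\eps$. If several analyses share sources, the theorem should be applied to all their channels together. Finding the optimal exponents when cross terms $\delta_i\delta_j$ appear in the exponent remains open.

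\appendix
\section{Standard inequalities}
\label{app}

In (F1) and (F2) the matrices are symmetric, of size at most $N$, and the $Z_i$ are independent.

\begin{itemize}
\item[(F1)] \cite[Thm.~1.1]{Tropp} Let $0\preceq Z_i\preceq a\id$, let $Z_0\succeq0$ be deterministic, and suppose $Z_0+\sum_i\E Z_i\succeq\mu\id$. Then $Z_0+\sum_iZ_i\succeq\mu\id/2$ except with probability $Ne^{-\mu/(8a)}$. The term $Z_0$ is covered by cutting it into small equal pieces.

\item[(F2)] \cite[Thm.~3.6]{Tropp} If $\E e^{Z_i}\preceq\id$ for all $i$, then $\Pr(\lambda_{\max}(\sum_iZ_i)\ge x)\le Ne^{-x}$.

\item[(F3)] \cite{Rio} If $q\ge2$ and $U,V\in L^q$ satisfy $\E[V|U]=0$, then $\|U+V\|_{L^q}^2\le\|U\|_{L^q}^2+(q-1)\|V\|_{L^q}^2$.

\item[(F4)] \cite{Warren,Alon} If $Q\ge v$, then $Q$ real polynomials of degree at most $k$ in $v$ variables realise at most $(8ekQ/v)^v$ sign patterns in $\{-1,0,1\}^Q$.

\item[(F5)] \cite[Thm.~4.4.5]{Vershynin} An $n\times p$ matrix of independent uniform signs has operator norm at most $C(\sqrt n+\sqrt p)$ with probability at least $1/2$, for an absolute constant $C$.
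\end{itemize}

\end{document}
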